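\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{remark}[propo]{Remark}
\newtheorem{theo}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{ex}[propo]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bt}{\mathbf t}
\newcommand{\bV}{\mathbf V}

\begin{document}
\title{Complex eigenstructure of regular simplex tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regular simplex tensor of order $d$ is the sum of the $d$-th outer powers of the $n+1$ vertices of a regular simplex inscribed in the unit sphere of $\R^n$. Its real eigenpairs were enumerated by Czapli\'nski, Raasch and Steinberg. We extend this enumeration to all complex eigenpairs, for $n\ge2$ and $d\ge4$. Up to scaling, there are finitely many eigenvectors if and only if $d-1$ does not divide $n+1$. In the divisible case we determine the curves of eigenvectors and the number of isolated eigenvectors, counted with multiplicity. If $d-1$ is a prime power coprime to $n+1$, all eigenvectors are simple. If $d-1>9(n+1)^2\log^5(d-1)$, an eigenvector is multiple if and only if it is isotropic with eigenvalue zero, and we obtain the exact number of distinct eigenvectors. In this range, the tensor has as many eigenvectors as a generic one if and only if $n+1$ is not a sum of divisors $\ge3$ of $d-1$.
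\end{abstract}

\section{Introduction}
The eigenvectors of a symmetric tensor of order $d$ and local dimension $n$ solve a system of polynomial equations, and their number is best behaved over the complex field. We call an eigenvector up to scaling an \emph{eigenpoint}. Cartwright and Sturmfels \cite{CS13} showed that a generic symmetric tensor has
\begin{equation}\label{eq:kappa}
\kappa(n,d):=\frac{(d-1)^n-1}{d-2}
\end{equation}
complex eigenpoints. For a particular tensor, eigenpoints may merge or fill whole curves, and a count for generic tensors does not say whether this happens. We refer to \cite{ASS15} for the general theory.

For orthogonally decomposable tensors, all complex eigenvectors were found by Robeva \cite{Ro16}. The first overcomplete example is the regular simplex tensor
\begin{equation}\label{eq:T}
\T=\sum_{k=1}^{n+1}\bv_k^{\otimes d},
\end{equation}
whose generators are unit vectors in $\R^n$ with mutual inner products $-\frac1n$. Muller, Robeva and Usevich \cite{MRU22} studied the robustness of these generators under the tensor power iteration.

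Our starting point is the paper \cite{CRS22} by Czapli\'nski, Raasch and Steinberg, whose main result, Theorem 10, enumerates the real eigenpairs of $\T$. Afterwards, Wang \cite{Wa23} rewrote the eigenvalue problem as a trinomial equation for the frame coefficients and examined local optimality, and Wang, Geng and Zhang \cite{WGZ23} addressed the question of which eigenvectors are robust. These works treat real eigenvectors, which are usually a small minority. For odd $d$, there are $2^n-1$ real eigenpoints, to be compared with $\kappa(n,d)$. To our knowledge, it was not known for which $n$ and $d$ the complex eigenpoints of $\T$ are even finite in number.

In this paper we describe all complex eigenpoints of $\T$, for $n\ge2$ and $d\ge4$. They come from hyperplane sections of a single curve that depends only on $d$. Each partition of the frame into $r$ blocks, $2\le r\le d-1$, contributes $(d-3)!/(d-1-r)!$ eigenpoints, counted with multiplicity. The only exceptions are the partitions into $d-1$ blocks of equal size, each of which contributes a whole curve (Theorem \ref{theo:main}). The eigenvectors of \cite{CRS22} are the real points belonging to $r=2$ and $r=3$.

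To count \emph{distinct} eigenpoints one has to find the multiple ones, and this is an arithmetic problem. We solve it for $d\in\{4,5\}$, for prime powers $d-1$ coprime to $n+1$, and whenever
\begin{equation}\label{eq:large}
d-1>9(n+1)^2\log^5(d-1).
\end{equation}
Condition \eqref{eq:large} holds for all $d\ge Cn^2\log^5n$, with an absolute constant $C$. Under \eqref{eq:large}, the multiple eigenpoints are exactly the isotropic ones with eigenvalue zero, and we compute their multiplicities (Theorem \ref{theo:large}). It follows that, in this range, $\T$ has $\kappa(n,d)$ distinct eigenpoints if and only if $n+1$ is not a sum of divisors $\ge3$ of $d-1$ (Corollary \ref{coro:generic}). The main step is to show that any further multiple eigenpoint would have small Weil height. As in Bilu's approach to small points on tori \cite{Bi97}, equidistribution of Galois conjugates then gives a contradiction.

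The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and states the results that we quote. In Section \ref{sec:eigen} we enumerate the complex eigenpoints, first for all $n\ge2$ and $d\ge4$, and then in more detail for $d=4$ and $d=5$. Section \ref{sec:mult} contains the analysis of the multiplicities, and Section \ref{sec:concl} says what remains open.

\section{Preliminaries and notation}\label{sec:prelim}
Throughout, $n\ge2$, $d\ge4$, and
\[
N:=n+1,\qquad m:=d-1\ge3 .
\]
Logarithms are natural, $U_q$ is the group of $q$-th roots of unity, and $p_j(\bx):=\sum_ix_i^j$ is the $j$-th power sum of a vector $\bx$.

\subsection{Simplex frames}
The matrix $\bV:=(\bv_1\cdots\bv_N)$ satisfies $\bV\bV^\top=\frac Nn\mathbf I$, and its kernel is spanned by $(1,\ldots,1)^\top$. Hence $\bv\mapsto\bx:=\bV^\top\bv$ is an isomorphism from $\C^n$ onto
\[
H:=\{\bx\in\C^N:p_1(\bx)=0\},
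\]
and we have $\bV\bx=\frac Nn\bv$ and $\bv^\top\bv=\frac nNp_2(\bx)$.

\subsection{Complex eigenpairs and multiplicities}
A pair $(\bv,\mu)$ with $\bv\in\C^n\setminus\{\mathbf 0\}$ and $\mu\in\C$ is an \emph{eigenpair} of $\T$ if
\begin{equation}\label{eq:eig}
\T\cdot\bv^{d-1}=\sum_{k=1}^N(\bv_k^\top\bv)^{d-1}\bv_k=\mu\bv .
\end{equation}
Let $\E$ be the set of eigenpoints $[\bv]$. We identify $[\bv]$ with $[\bx]$, so that $\E\subset\PP(H)\subset\PP^n$. An eigenpoint is \emph{isotropic} if $\bv^\top\bv=0$, i.e., if it cannot be normalized to $\bv^\top\bv=1$.

The \emph{multiplicity} of an eigenpoint is the dimension of the local algebra of the system \eqref{eq:eig} in the unknowns $(\bv,\mu)$, after adding a linear normalization $\ell(\bx)=1$. This is the notion used in \cite{CS13}. It is finite precisely at the isolated points of $\E$. An eigenpoint is \emph{simple} if its multiplicity is $1$, and \emph{multiple} otherwise.

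\subsection{Heights and roots of unity}
Let $F$ be a number field. For each place $w$ of $F$, let $|\cdot|_w$ extend the usual or a $p$-adic absolute value of $\Q$, and put $\delta_w:=[F_w:\Q_w]/[F:\Q]$ and $\|\bx\|_w:=\max_i|x_i|_w$. The \emph{height} of a nonzero vector over $F$ is
\[
h(\bx):=\sum_w\delta_w\log\|\bx\|_w ,
\]
and $h(u):=h((1,u))$ for $u\in F$, see \cite{BG06}. By the product formula, $h(\bx)$ is invariant under scaling, and for every $i$ with $x_i\ne0$ it is the sum of nonnegative terms
\begin{equation}\label{eq:height}
h(\bx)=\sum_w\delta_w\log\frac{\|\bx\|_w}{|x_i|_w}.
\end{equation}
Moreover, $h(x_i/x_j)\le h(\bx)$ if $x_j\neq0$. For $u\in F\setminus\{0\}$ we define
\[
a(u):=\frac1{[F:\Q]}\sum_{\sigma:F\to\C}\frac{\sigma u}{|\sigma u|}\in\R,
\]
which does not depend on $F$. If $u$ is a root of unity of order $q$, then $a(u)$ is its normalized trace, so that
\begin{equation}\label{eq:moebius}
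a(u)=\mu_{\mathrm M}(q)/\phi(q),
\end{equation}
with the functions $\mu_{\mathrm M}$ of M\"obius and $\phi$ of Euler.

We quote two theorems. By Voutier \cite{Vo96}, an algebraic number $u$ of degree $D\ge2$ which is not a root of unity satisfies
\begin{equation}\label{eq:voutier}
h(u)\ge\frac2{D\log^3(3D)} .
\end{equation}
By Lam and Leung \cite{LL00}, if a sum of $b$ elements of $U_q$ vanishes, then $b$ is a sum of prime divisors of $q$. Repetitions are allowed in all such sums.

\section{Complex eigenpairs of regular simplex tensors}\label{sec:eigen}
\subsection{Generic theory}
The following reformulation was used over $\R$ in \cite{Wa23}.

\begin{lemma}\label{lemma:trinomial}
Let $\bv\ne\mathbf 0$, $\bx=\bV^\top\bv$ and $\lambda:=\frac nN\mu$. Then $(\bv,\mu)$ is an eigenpair of $\T$ if and only if, for some $c\in\C$, all entries of $\bx$ are roots of
\begin{equation}\label{eq:P}
P(s):=s^m-\lambda s-c .
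\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{eq:eig} says that the vector $(x_i^m-\lambda x_i)_i$ lies in the kernel of $\bV$, i.e., that it is constant.
\end{proof}

A nonzero vector in $H$ has two different entries. Therefore $\bx$ determines $(\lambda,c)$, and $(\lambda,c)\neq(0,0)$. Rescaling $\bx$ by $\tau$ replaces $(\lambda,c)$ by $(\tau^{m-1}\lambda,\tau^mc)$. Lemma \ref{lemma:trinomial} also explains the assumption $d\ge4$. For $d=3$, the vector $\bx\in H$ takes only two values, so that all eigenpoints are real and covered by \cite{CRS22}.

By Newton's identities, the ordered root tuples of the trinomials \eqref{eq:P} with $(\lambda,c)\ne(0,0)$, taken up to scaling, form the set
\[
\Gamma:=\{[\bt]\in\PP^{m-1}:p_1(\bt)=\cdots=p_{m-2}(\bt)=0\}.
\]
For $m=5$ this is Bring's curve. Its smoothness, irreducibility and degree for general $m$ are known \cite{KLT21}, and we include the short argument.

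\begin{lemma}\label{lemma:gamma}
\begin{enumerate}[(i)]
\item If $(\lambda,c)\ne(0,0)$ and $P$ has a multiple root, then $\lambda c\ne0$, the root is double, and it equals $s_0:=-\frac{mc}{(m-1)\lambda}$.
\item $\Gamma$ is a smooth irreducible curve of degree $(m-2)!$. On $\Gamma$, the linear form $t_1-t_2$ has only simple zeros.
\item A linear form $\sum_jk_jt_j$ vanishes on all of $\Gamma$ if and only if $k_1=\cdots=k_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(i)]
\item A multiple root is a zero of $sP'(s)-mP(s)=(m-1)\lambda s+mc$. This forces $\lambda\ne0$ and $s=s_0$. From $P'(0)=-\lambda$ we get $s_0\ne0$, hence $c\ne0$ and $P''(s_0)\ne0$.
\item By (i), a point of $\Gamma$ has at least $m-1$ different entries. The Jacobian of $(p_1,\ldots,p_{m-2})$ is a Vandermonde matrix up to row factors, so it has rank $m-2$. Thus $\Gamma$ is a smooth complete intersection curve of degree $(m-2)!$. Such a curve is connected, hence irreducible. Where $t_1=t_2$, the kernel of the Jacobian contains $(1,-1,0,\ldots,0)^\top$, on which $t_1-t_2$ does not vanish.
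\item $\Gamma$ is invariant under permutations of the coordinates. If the form vanishes on $\Gamma$, then so does $(k_i-k_j)(t_i-t_j)$ for all $i,j$. Evaluation at the roots of $s^m-1$ gives $k_i=k_j$. The converse holds because $m\ge3$.\qedhere
\end{enumerate}
\end{proof}

Let $\pi=\{B_1,\ldots,B_r\}$ be a partition of $\{1,\ldots,N\}$ into $2\le r\le m$ nonempty blocks. Put $k_j:=|B_j|$ for $j\le r$ and $k_j:=0$ for $r<j\le m$. We call $\pi$ \emph{balanced} if $k_1=\cdots=k_m$. Balanced partitions exist if and only if $m$ divides $N$. Define
\[
\Phi_\pi:\Gamma\to\PP^n,\qquad[\bt]\mapsto[\bx],\qquad x_i:=t_j\quad\text{for }i\in B_j .
\]
This map is defined everywhere, because at most one $t_j$ vanishes. Its image $C_\pi$ does not depend on the numbering of the blocks. The \emph{pattern} of a vector $\bx$ is the partition of $\{1,\ldots,N\}$ into the sets on which $\bx$ takes a given value.

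\begin{propo}\label{propo:curves}
\begin{enumerate}[(i)]
\item The $C_\pi$ are pairwise different irreducible curves of degree $(m-2)!/(m-r)!$. We have $C_\pi\subset\PP(H)$ if and only if $\pi$ is balanced. If $r\ge m-1$, then $\Phi_\pi$ is an isomorphism onto $C_\pi$.
\item $\E=\bigcup_\pi C_\pi\cap\PP(H)$. If no entry of an eigenpoint $[\bx]$ is a double root of $P$, then $[\bx]\in C_\pi$ only for its pattern $\pi$. Otherwise, $[\bx]\in C_\pi$ if and only if $\pi$ arises from the pattern by keeping the block of the double root or splitting it in two.
\item The multiplicity of an isolated eigenpoint is the sum of the intersection multiplicities of $\PP(H)$ with all curves $C_\pi$ through that point.
\item If no entry of an eigenpoint $[\bx]$ is a double root of $P$, the roots $x_i$ continue to holomorphic functions of $(\lambda,c)$. The multiplicity of $[\bx]$ is the order of vanishing of $\sum_ix_i$ along any line through $(\lambda,c)$ that is not parallel to $((m-1)\lambda,mc)$. If $P$ has only simple roots, this is also the order of vanishing of $\sum_jk_jt_j$ at a corresponding point of $\Gamma$.
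\end{enumerate}
\end{propo}
\begin{proof}
\begin{enumerate}[(i)]
\item $\Phi_\pi$ is given by linear forms without a common zero on $\Gamma$, so it is finite. Two different roots determine $P$. Hence a general fibre consists of the $(m-r)!$ orderings of the unused roots, which gives the degree. A general point of $C_\pi$ has pattern $\pi$, so the curves are different. The form $p_1(\bx)$ pulls back to $\sum_jk_jt_j$, and Lemma \ref{lemma:gamma}(iii) applies. For $r\ge m-1$, the linear map defining $\Phi_\pi$ is injective on the hyperplane $p_1(\bt)=0$.
\item A nonconstant vector $\bx$ defines a point of $C_\pi$ if and only if it is constant on the blocks of $\pi$ and its $r$ block values form a sub-multiset of the roots of a trinomial \eqref{eq:P}. Now use Lemmas \ref{lemma:trinomial} and \ref{lemma:gamma}(i).
\item Let $X$ be the scheme defined near $(\bx,\lambda,c)\in\C^{N+2}$ by the $N$ equations $P(x_i)=0$ and by $\ell(\bx)=1$. By the proof of Lemma \ref{lemma:trinomial}, the multiplicity is the dimension of $\mathcal O/(p_1)$, where $\mathcal O$ is the local ring of $X$ at this point.

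As two entries of $\bx$ differ, two of the equations express $\lambda$ and $c$ as regular functions of $\bx$. So $X$ is locally a subscheme of $\PP^n$ supported on $\bigcup_\pi C_\pi$. It is a curve defined by $N+1$ equations in $N+2$ unknowns, hence Cohen--Macaulay.

Wherever all $P'(x_i)\ne0$, the equations $P(x_i)=0$ define a smooth surface with local coordinates $(\lambda,c)$. This surface is invariant under rescaling, and $\ell(\bx)=1$ is transversal to the rescaling orbits. Thus $X$ is smooth at a general point of each $C_\pi$.

At an isolated eigenpoint, $p_1$ vanishes identically on no component of $X$, so it is not a zero divisor of $\mathcal O$. The additivity of lengths \cite[Lemma A.2.7]{Fu98} gives
\[
\dim\mathcal O/(p_1)=\sum_{\mathfrak q}\dim\mathcal O/(\mathfrak q+(p_1)),
\]
where $\mathfrak q$ runs over the minimal primes of $\mathcal O$. This is the claim.
\item On the smooth surface from (iii), the orbit of $\bx$ has the tangent direction $((m-1)\lambda,mc)$. Since $p_1$ is homogeneous, it has the same order of vanishing on all curves transversal to this orbit. If $P$ has only simple roots, $(\lambda,c)$ are local coordinates on the cone over $\Gamma$ as well.\qedhere
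\end{enumerate}
\end{proof}

We can now enumerate the complex eigenpoints of $\T$.

\begin{theo}\label{theo:main}
Let $n\ge2$ and $d\ge4$.
\begin{enumerate}[(i)]
\item $\E$ is the union of the sets $C_\pi\cap\PP(H)$, where $\pi$ runs over the partitions of $\{1,\ldots,n+1\}$ into $2\le r\le d-1$ blocks. If $\pi$ is not balanced, this set consists of
\[
\frac{(d-3)!}{(d-1-r)!}
\]
points, counted with their intersection multiplicities.
\item $\E$ is finite if and only if $d-1$ does not divide $n+1$. In this case the multiplicities add up to $\kappa(n,d)$.
\item Let $n+1=k(d-1)$ and $M:=(n+1)!/(k!)^{d-1}$. Then $\E$ consists of $M/(d-1)!$ smooth curves of degree $(d-3)!$, all isomorphic to $\Gamma$, and of finitely many isolated points. The multiplicities of the isolated points add up to
\begin{equation}\label{eq:isolated}
\kappa(n,d)-M\left(\frac1{(d-1)(d-2)}+\frac{2^{2k-1}}{\binom{2k}k}-\frac12\right).
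\end{equation}
If $d\ge5$, all points of the curves are isotropic.
\end{enumerate}
\end{theo}
\begin{proof}
\begin{enumerate}[(i)]
\item This follows from Proposition \ref{propo:curves}(i), (ii) and B\'ezout's theorem.
\item By (i), $\E$ is infinite exactly if there is a balanced partition. Counting the nonconstant maps $\{1,\ldots,N\}\to\{1,\ldots,m\}$ by their patterns, we obtain
\begin{equation}\label{eq:degreesum}
\sum_\pi\deg C_\pi=\frac1{m(m-1)}\sum_\pi\frac{m!}{(m-r)!}=\frac{m^N-m}{m(m-1)}=\kappa(n,d).
\end{equation}
Together with Proposition \ref{propo:curves}(iii), this gives the total multiplicity, in agreement with \cite{CS13}.
\item There are $M/m!$ balanced partitions. Their curves have the total degree $M/(m(m-1))$. On each of them $p_2(\bx)=kp_2(\bt)$, which vanishes for $m\ge4$. To get \eqref{eq:isolated} from \eqref{eq:degreesum}, we have to subtract this total degree and the intersections of $\PP(H)$ with unbalanced curves at points of balanced curves.

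Let $[\bx]$ lie on a balanced curve. If $P$ has only simple roots, no other curve passes through $[\bx]$. Otherwise we rescale $\bx$ so that the double root is $1$, which gives $P(s)=s^m-ms+m-1$. The double root occurs $2k$ times in $\bx$, and each of the other $m-2$ roots occurs $k$ times. Hence there are $M/\binom{2k}k$ such points.

The curves through one of them correspond to the $2^{2k-1}$ unordered decompositions $A\cup B$ of the block of size $2k$ into two disjoint sets, one of which may be empty. All these curves have $r\ge m-1$ and are therefore isomorphic images of $\Gamma$. If we number the coordinates so that $t_1$ belongs to $A$ and $t_2$ to $B$, then $p_1(\bx)$ pulls back to
\[
k\,p_1(\bt)+(|A|-k)(t_1-t_2)=(|A|-k)(t_1-t_2).
\]
The $\frac12\binom{2k}k$ decompositions with $|A|=k$ are balanced. By Lemma \ref{lemma:gamma}(ii), each of the others contributes the intersection multiplicity $1$. So the second term to be subtracted is
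\[
\frac M{\binom{2k}k}\Big(2^{2k-1}-\frac12\binom{2k}k\Big).\qedhere
\]
\end{enumerate}
\end{proof}

\begin{remark}
By Rolle's theorem, a real trinomial \eqref{eq:P} has at most two different real roots if $d$ is odd, and at most three if $d$ is even. Hence real eigenpoints have patterns with at most three blocks. For a partition $\pi$ into a set $K$ and its complement, $C_\pi$ is a line that meets $\PP(H)$ in the eigenpoint $[\sum_{k\in K}\bv_k]$. This is the first family in \cite[Theorem 10]{CRS22}. The real points with three blocks form the second family.
\end{remark}

\subsection{Special cases $d=4$ and $d=5$}
In the two lowest orders, Theorem \ref{theo:main} already counts distinct points.

\begin{propo}\label{propo:d45}
If $n\ge2$ and $d\in\{4,5\}$, every isolated eigenpoint is simple.
\end{propo}
\begin{proof}
Suppose first that the trinomial of an eigenpoint $[\bx]$ has a double root. After rescaling, its roots are $1,1,-2$ for $d=4$, and $1,1,-1\pm\mathrm i\sqrt2$ for $d=5$. In both cases, $p_1(\bx)=0$ forces the value $1$ to occur $2k$ times and each other root $k$ times, for some $k$. So $[\bx]$ lies on a balanced curve and is not isolated.

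By Proposition \ref{propo:curves}(iv), the multiplicity of an isolated eigenpoint is thus the order of a zero of a real linear form that does not vanish identically on $\Gamma$. For $d=4$, $\Gamma$ is a line, and this order is $1$. For $d=5$, $\Gamma$ is a conic without real points. A double zero would come with a second, complex conjugate one, which is impossible on a curve of degree $2$.
\end{proof}

\begin{ex}
For $(n,d)=(2,4)$, formula \eqref{eq:isolated} gives $4-4=0$ isolated points. Indeed, every vector is an eigenvector in this case \cite{CRS22}. For $(n,d)=(3,5)$ it gives $21-14=7$. So $\E$ consists of the seven real eigenpoints found in \cite{CRS22} and of the conic $\bv^\top\bv=0$.
\end{ex}

\section{Multiplicity analysis}\label{sec:mult}
\subsection{Local criteria}
By Lemma \ref{lemma:trinomial}, the eigenpoints with eigenvalue zero are the classes of the vectors $\bx\in U_m^N$ with $p_1(\bx)=0$. For such a vector, let
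\[
\nu(\bx):=\min\{j\ge1:p_j(\bx)\ne0\}.
\]
We have $2\le\nu(\bx)\le m$, and $\nu(\bx)\le N$ by Newton's identities. The eigenpoint is isotropic if and only if $\nu(\bx)\ge3$.

\begin{lemma}\label{lemma:local}
Let $[\bx]$ be an eigenpoint.
\begin{enumerate}[(i)]
\item If $\lambda\ne0$ and no entry of $\bx$ is a double root of $P$, then $[\bx]$ is simple if and only if $\sum_i1/P'(x_i)\ne0$.
\item If $c=0$ and exactly $k_0$ entries of $\bx$ vanish, then $[\bx]$ is simple if and only if $N\ne mk_0$.
\item Let $\lambda=0$. If $\nu(\bx)<m$, then $[\bx]$ has multiplicity $\nu(\bx)-1$. If $\nu(\bx)=m$, it lies on a balanced curve.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(i)]
\item Apply Proposition \ref{propo:curves}(iv) with $\lambda$ fixed, and note that $\partial x_i/\partial c=1/P'(x_i)$.
\item Rescale $\bx$ so that $P(s)=s^m-s$. Then $P'$ equals $-1$ at $0$ and $m-1$ at the other roots. The sum in (i) is $(N-mk_0)/(m-1)$.
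\item We fix $c=1$ and vary $\lambda$. The root of $s^m-\lambda s-1$ near $x_i\in U_m$ is $x_i\,y(\lambda x_i)$, where $y(z)^m=1+zy(z)$ and $y(0)=1$. Lagrange inversion, applied to $Y=z(1+Y)^{1/m}$ with $Y=zy$, gives the Taylor coefficients of $y$. We obtain
\[
\sum_ix_i\,y(\lambda x_i)=\sum_{j\ge1}\frac1j\binom{j/m}{j-1}p_j(\bx)\lambda^{j-1}.
\]
For $j<m$ the binomial coefficient is nonzero, because $j/m$ is not an integer. This proves the first claim. If $\nu(\bx)=m$, Fourier inversion on $U_m$ shows that all elements of $U_m$ occur equally often in $\bx$.\qedhere
\end{enumerate}
\end{proof}

\begin{ex}\label{ex:46}
For $(n,d)=(4,6)$, the vector $\bx=(1,1,-1,-1,0)^\top$ gives a real eigenpoint with $P(s)=s^5-s$. It is isolated, since its pattern is not balanced, and it is multiple by Lemma \ref{lemma:local}(ii). So isolated multiple eigenpoints with nonzero eigenvalue do occur.
\end{ex}

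If $m$ does not divide $N$, then $\E$ is a finite subset of $\PP^n$ defined over $\Q$. In the next two subsections we may therefore take $\bx$, $\lambda$ and $c$ to be algebraic.

\subsection{Case of a prime power $d-1$}
The following proof adapts Gleason's $2$-adic argument for the simplicity of roots in complex dynamics \cite{DH84}.

\begin{theo}\label{theo:prime}
Let $n\ge2$ and $d\ge4$. If $d-1$ is a power of a prime $p$ that does not divide $n+1$, then $\T$ has exactly $\kappa(n,d)$ eigenpoints, and all of them are simple.
\end{theo}
\begin{proof}
By Theorem \ref{theo:main}(ii), it suffices to show that every eigenpoint $[\bx]$ is simple. Extend the $p$-adic absolute value $|\cdot|_p$ to the algebraic numbers, and rescale so that $\max_i|x_i|_p=|x_j|_p=1$. Congruences are taken modulo the maximal ideal of the valuation ring.

If $|\lambda|_p<1$, then $c=x_j^m-\lambda x_j$ is a unit. But summing the equations $P(x_i)=0$ gives $Nc=p_m(\bx)\equiv p_1(\bx)^m=0$, a contradiction. Hence $|\lambda|_p\ge1$, and
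\[
-P'(x_i)/\lambda=1-mx_i^{m-1}/\lambda\equiv1 .
\]
So no $x_i$ is a double root, and $-\lambda\sum_i1/P'(x_i)\equiv N\not\equiv0$. Now apply Lemma \ref{lemma:local}(i).
\end{proof}

\subsection{Case of large order}
The eigenpoints with $\lambda c=0$ are covered by Lemma \ref{lemma:local}. We call an eigenpoint \emph{exceptional} if $\lambda c\ne0$ and if it is multiple or has an entry that is a double root of $P$. Our aim is to exclude exceptional eigenpoints under condition \eqref{eq:large}. The first step is a height bound.

\begin{lemma}\label{lemma:height}
If $m>N$, every exceptional eigenpoint satisfies
\[
h(\bx)\le\frac{\log(2mN)}{m-N}.
\]
\end{lemma}
\begin{proof}
Rescale $\bx$ so that the number $s_0$ from Lemma \ref{lemma:gamma}(i) is $1$. With $L:=\lambda/m\ne0$, all $x_i$ are nonzero and satisfy
\begin{equation}\label{eq:normal}
x_i^m=L(mx_i-m+1),\qquad x_iP'(x_i)=Lm(m-1)(x_i-1).
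\end{equation}
Either some $x_i$ equals $1$, or Lemma \ref{lemma:local}(i) gives $\sum_ix_i/(x_i-1)=0$, that is,
\begin{equation}\label{eq:degenerate}
\sum_{i=1}^N\frac1{1-x_i}=N .
\end{equation}
Let $F$ be a number field containing the $x_i$. Put $\gamma_w:=1$ at its archimedean places and $\gamma_w:=1/|N|_w\ge1$ at the others, so that $\sum_w\delta_w\log\gamma_w=\log N$. We claim that
\begin{equation}\label{eq:min}
\min_i|x_i|_w\le\gamma_w\quad\text{for all }w.
\end{equation}
This is clear if some $x_i$ equals $1$. Otherwise, suppose that $\min_i|x_i|_w>1$. If $w$ is archimedean, each term in \eqref{eq:degenerate} has real part less than $\frac12$ under the corresponding embedding, which is impossible. If $w$ is nonarchimedean, \eqref{eq:degenerate} gives $|N|_w\le1/\min_i|x_i|_w$. This proves \eqref{eq:min}.

It follows that
\[
\max(1,\|\bx\|_w)\le\gamma_w\frac{\|\bx\|_w}{\min_i|x_i|_w}\le\gamma_w\prod_{i=1}^N\frac{\|\bx\|_w}{|x_i|_w}.
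\]
By \eqref{eq:normal}, the scale invariance of $h$ and \eqref{eq:height}, we conclude that
\begin{align*}
m\,h(\bx)=h\big((mx_i-m+1)_i\big)
&\le\log(2m)+\sum_w\delta_w\log\max(1,\|\bx\|_w)\\
&\le\log(2mN)+N\,h(\bx).\qedhere
\end{align*}
\end{proof}

The second step is a quantitative form of Bilu's theorem \cite{Bi97}, for a single test function. Estimates of this kind are known, see for instance \cite{Pe05}. We give the usual discriminant argument in order to have explicit constants.

\begin{lemma}\label{lemma:equi}
If $u\ne0$ is algebraic of degree $D$, then
\[
|a(u)|\le2h(u)+\sqrt{2h(u)+\frac{3+\log D}D}.
\]
\end{lemma}
\begin{proof}
Let $u_1,\ldots,u_D$ be the conjugates of $u$, let $b_0>0$ be the leading coefficient of its minimal polynomial over $\mathbb Z$, and put $M_i:=\max(1,|u_i|)$. Then $Dh(u)=\log b_0+\sum_i\log M_i$. Set $y_i:=u_i$ if $|u_i|\le1$, and $y_i:=1/\overline{u_i}$ otherwise. We have
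\[
|u_i-u_j|\le M_iM_j|1-y_i\overline{y_j}|.
\]
Indeed, this is an identity if exactly one of $u_i,u_j$ lies outside the closed unit disc. In the other cases it follows from $|y_i-y_j|\le|1-y_i\overline{y_j}|$.

Put $\rho:=D/(D+1)$, so that $\log(1/\rho)\le1/D$. For $|z|\le1$ we have $\rho|1-z|\le|1-\rho z|$, because $1-\rho z=\rho(1-z)+(1-\rho)$ and $\operatorname{Re}(1-z)\ge0$. As the discriminant is a nonzero integer, $b_0^{2D-2}\prod_{i\ne j}|u_i-u_j|\ge1$, and therefore
\[
0\le D(D-1)\Big(2h(u)+\frac1D\Big)+\sum_{i\ne j}\log|1-\rho y_i\overline{y_j}|.
\]
On the other hand,
\[
\sum_{i,j}\log|1-\rho y_i\overline{y_j}|=-\sum_{k\ge1}\frac{\rho^k}k\Big|\sum_iy_i^k\Big|^2\le-\rho\Big|\sum_iy_i\Big|^2,
\]
and each diagonal term is at least $-\log(D+1)$. Combining these estimates and dividing by $\rho D^2$, we get
\[
\Big|\frac1D\sum_iy_i\Big|^2\le2h(u)+\frac1D+\Big(1+\frac1D\Big)\frac{\log(D+1)}D\le2h(u)+\frac{3+\log D}D .
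\]
Finally, $y_i$ has the same argument as $u_i$, so that
\[
\Big|\frac{u_i}{|u_i|}-y_i\Big|=1-|y_i|\le\big|\log|u_i|\big|.
\]
The mean of the right-hand side is at most $h(u)+h(1/u)=2h(u)$.
\end{proof}

\begin{propo}\label{propo:noexc}
If \eqref{eq:large} holds, there are no exceptional eigenpoints.
\end{propo}
\begin{proof}
Put $\Lambda:=\log m$, $\eta:=2\Lambda/m$ and $\theta:=\sqrt{\Lambda^5/m}$, so that \eqref{eq:large} reads $3N\theta<1$. Since $\Lambda>1$, we have $m>9N^2\ge81$, hence $\Lambda>4$, $2N\le\sqrt m$ and $N\le m/4$. Suppose that $[\bx]$ is exceptional. Then all its entries are nonzero, and Lemma \ref{lemma:height} gives
\[
h(\bx)\le\frac{3\Lambda/2}{3m/4}=\eta .
\]
We will bound the sum $\sum_ia(x_i/x_j)$ from above and from below, for an index $j$ such that the value $x_j$ occurs in $\bx$ with the largest frequency $k\ge1$.

\emph{Upper bound.} For any $\mathbf z\in H$ with nonzero entries and $R:=\max_i|z_i|$, we have
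\[
\Big|\sum_i\frac{z_i}{|z_i|}\Big|=\Big|\sum_i\Big(\frac{z_i}{|z_i|}-\frac{z_i}R\Big)\Big|\le\sum_i\Big(1-\frac{|z_i|}R\Big)\le\sum_i\log\frac R{|z_i|}.
\]
Apply this to the conjugates $\mathbf z=\sigma(\bx/x_j)$ and average over $\sigma$. By \eqref{eq:height}, we obtain
\begin{equation}\label{eq:upper}
\sum_ia(x_i/x_j)\le Nh(\bx)\le N\eta .
\end{equation}

\emph{Quotients that are not roots of unity.} Let $u=x_i/x_j$ be such a quotient, of degree $D$. Since $h(u)\le\eta<\log2$, we have $D\ge2$. If $D<m/\Lambda^4$, then $3D\le m$, and \eqref{eq:voutier} would give $h(u)\ge2/(D\Lambda^3)>\eta$. Thus $D\ge m/\Lambda^4$. The function $(3+\log D)/D$ is decreasing and $\log\Lambda>1$, so that
\[
2h(u)+\frac{3+\log D}D\le\frac{4\Lambda}m+\frac{(\Lambda-1)\Lambda^4}m\le\theta^2 .
\]
Lemma \ref{lemma:equi} yields $|a(u)|\le2\eta+\theta$.

\emph{Quotients that are roots of unity.} The roots of $P$ on the circle $|s|=|x_j|$ also lie on the circle $|\lambda s+c|=|x_j|^m$, whose centre $-c/\lambda$ is not the origin. So there are at most two of them. Hence $x_i/x_j$ takes at most one value $\zeta\ne1$ that is a root of unity, and it does so for at most $k$ indices $i$. Moreover, $\zeta\ne-1$, because $P(x_j)=P(-x_j)=0$ would imply $c=0$ for odd $m$ and $\lambda=0$ for even $m$. By \eqref{eq:moebius}, $a(\zeta)\ge-\frac12$.

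Altogether, we have the lower bound
\[
\sum_ia(x_i/x_j)\ge k-\frac k2-N(2\eta+\theta).
\]
With \eqref{eq:upper}, this gives $\frac12\le N(3\eta+\theta)$. But $3\eta\le\theta/2$, since $\Lambda^{3/2}\sqrt m\ge12$. Hence $1\le3N\theta$, a contradiction.
\end{proof}

Let $W_j$ be the number of points $[\bx]$ with $\bx\in U_m^N$ and $p_1(\bx)=\cdots=p_j(\bx)=0$.

\begin{theo}\label{theo:large}
Let $n\ge2$, $d\ge4$ and $d-1>9(n+1)^2\log^5(d-1)$.
\begin{enumerate}[(i)]
\item An eigenpoint of $\T$ is multiple if and only if it is isotropic and has the eigenvalue zero. Its multiplicity is then $\nu(\bx)-1$.
\item Each partition of $\{1,\ldots,n+1\}$ into $r\ge2$ blocks is the pattern of exactly $(d-3)!/(d-1-r)!$ eigenpoints, counted with multiplicity.
\item The number of distinct eigenpoints is
\[
|\E|=\frac{(d-1)^n-1}{d-2}-\sum_{j=2}^nW_j .
\]
\end{enumerate}
\end{theo}
\begin{proof}
The hypothesis implies $m>N$, so that $\E$ is finite.
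\begin{enumerate}[(i)]
\item Eigenpoints with $\lambda c\ne0$ are simple by Proposition \ref{propo:noexc}. Those with $c=0$ are simple by Lemma \ref{lemma:local}(ii), because $0<N<m$. For $\lambda=0$ we have $\nu(\bx)\le N<m$, and Lemma \ref{lemma:local}(iii) applies.
\item By Lemma \ref{lemma:gamma}(i) and Proposition \ref{propo:noexc}, no entry of an eigenpoint is a double root. So each eigenpoint lies only on the curve of its pattern. The claim follows from Proposition \ref{propo:curves}(iii) and Theorem \ref{theo:main}(i).
\item By (i), the difference $\kappa(n,d)-|\E|$ is the sum of $\nu(\bx)-2$ over the eigenpoints with eigenvalue zero. Such a point is counted by $W_j$ with $j\ge2$ for exactly the $\nu(\bx)-2$ indices $j<\nu(\bx)\le N$.\qedhere
\end{enumerate}
\end{proof}

\begin{ex}
Let $n\in\{2,3,4\}$, and let $\bx\in U_m^N$ satisfy $p_1(\bx)=p_2(\bx)=0$. Then the elementary symmetric functions of $\bx$ of degrees $1$ and $2$ vanish. By complex conjugation, so do those of degrees $N-1$ and $N-2$. As $N\le5$, the entries of $\bx$ form a regular $N$-gon. Hence, under \eqref{eq:large}, we have $|\E|=\kappa(n,d)-(n-1)\,n!$ if $n+1$ divides $d-1$, and $|\E|=\kappa(n,d)$ otherwise.
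\end{ex}

\subsection{Attainment of the generic number}
It remains to decide when $W_2$ vanishes. The trace estimate in the next proof is a variant of an inequality in \cite{LL00}.

\begin{lemma}\label{lemma:sums}
There is an $\bx\in U_m^N$ with $p_1(\bx)=p_2(\bx)=0$ if and only if $N$ is a sum of divisors $\ge3$ of $m$.
\end{lemma}
\begin{proof}
If $N$ is such a sum, we concatenate the corresponding groups $U_q$. Conversely, let $\bx$ be given, and let $\Sigma$ be the set of all such sums, including $0$. Write $m=2^em'$ with $m'$ odd, and $x_i=\alpha_i\beta_i$ with $\alpha_i\in U_{2^e}$ and $\beta_i\in U_{m'}$. For $\alpha\in U_{2^e}$, let $S_\alpha$ be the sum of those $\beta_i$ with $\alpha_i=\alpha$. There is an automorphism of $\Q(U_m)$ that fixes $U_{2^e}$ and squares the elements of $U_{m'}$. Thus the two equations are equivalent to
\[
\sum_\alpha\alpha S_\alpha=0,\qquad\sum_\alpha\alpha^2S_\alpha=0 .
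\]
If $e\le1$, all $S_\alpha$ vanish, and $N\in\Sigma$ by the theorem of Lam and Leung.

Let $e\ge2$. For $f\ge1$, representatives of $U_{2^f}/\{\pm1\}$ are linearly independent over $\Q(U_{m'})$. So the first equation gives $S_\alpha=S_{-\alpha}$, and then the second gives $S_\alpha=S_{\mathrm i\alpha}$. It is therefore enough to show that four multisets $A_0,\ldots,A_3$ of elements of $U_{m'}$ with equal sums have a total size $b\in\Sigma$.

Let $A_0$ be a smallest one. If every $A_j$ contains $A_0$, which is automatic for $m'=1$, then the differences $A_j\setminus A_0$ have the sum zero. In this case $b=4|A_0|+\sum_j|A_j\setminus A_0|\in\Sigma$, again by Lam and Leung.

Otherwise, let $p$ be the smallest prime factor of $m'$. Every integer $\ge3(p-1)$ is a nonnegative integer combination of $4$ and $p$, so we may assume $b<3(p-1)$. Cancel the common elements of $A_0$ and of some $A_j$ that does not contain $A_0$. This leaves disjoint multisets $A\ne\emptyset$ and $B$ with equal sums, and $|A|\le b/4<p$. By \eqref{eq:moebius}, every $\zeta\in U_{m'}\setminus\{1\}$ satisfies
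\[
-\frac1{p-1}\le a(\zeta)\le\frac1{4(p-1)},
\]
because a positive value requires two odd prime factors in the order of $\zeta$. By the linearity of the trace,
\[
\frac{|A|(p-|A|)}{p-1}\le\sum_{\zeta,\zeta'\in A}a(\zeta/\zeta')=\sum_{\zeta\in B,\,\zeta'\in A}a(\zeta/\zeta')\le\frac{|A||B|}{4(p-1)}.
\]
Hence $b\ge3|A|+|B|\ge4p-|A|>3p$, a contradiction.
\end{proof}

\begin{coro}\label{coro:generic}
Let $n\ge2$ and $d\ge4$. Assume that \eqref{eq:large} holds, or that $d-1$ is a power of an odd prime, or that $d=5$. Then $\T$ has exactly $\kappa(n,d)$ distinct eigenpoints if and only if $n+1$ is not a sum of divisors $\ge3$ of $d-1$. The ``only if'' part holds for every $d\ge4$.
\end{coro}
\begin{proof}
If $N$ is such a sum, Lemmas \ref{lemma:sums} and \ref{lemma:local}(iii) provide a multiple eigenpoint. Then $\E$ is either infinite or has fewer than $\kappa(n,d)$ elements.

Suppose that $N$ is not such a sum. Under \eqref{eq:large}, all $W_j$ with $j\ge2$ vanish by Lemma \ref{lemma:sums}, and Theorem \ref{theo:large} applies. If $m$ is a power of an odd prime $p$, then $p$ does not divide $N$, and Theorem \ref{theo:prime} applies. If $d=5$, then $4$ does not divide $N$, and we use Theorem \ref{theo:main}(ii) and Proposition \ref{propo:d45}.
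\end{proof}

\section{Conclusion}\label{sec:concl}
For all $n\ge2$ and $d\ge4$, we have determined the curves of complex eigenpoints of the regular simplex tensor and the number of its isolated eigenpoints, counted with multiplicity. We have also found the number of distinct isolated eigenpoints for $d\in\{4,5\}$, for prime powers $d-1$ coprime to $n+1$, and under condition \eqref{eq:large}.

For the remaining pairs $(n,d)$, our results do not give all individual multiplicities. Condition \eqref{eq:large} is probably far from sharp, and already for $n=2$ it requires $d>10^8$. Some condition is needed in Theorem \ref{theo:large}, since $d=n+2$ always produces a curve of eigenpoints and may produce isolated multiple ones with nonzero eigenvalue (Example \ref{ex:46}). We do not know whether $d>n+2$ is enough, nor whether the equivalence in Corollary \ref{coro:generic} holds for every $d\ge4$.

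\end{document}
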